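# A one-lemma proof of the iteration bound for a full-Newton step interior-point algorithm for LCCO

Claude

*Autonomous unpublished manuscript*

**Abstract** Achache and Goutali obtained the iteration bound $O(\sqrt n\log\frac n\epsilon)$ for a full-Newton step algorithm for linearly constrained convex optimization (LCCO). Their assumptions are a convex $C^2$ objective, a constraint matrix of full row rank, and a strictly feasible start near the central path. We prove their theorem, with the same algorithm and parameters, from one short lemma. The proof bounds the sum of the new complementarity products and the sum of their reciprocals. It needs no norm inequality, continuity argument or quadratic convergence estimate. As in the original analysis, the quantity made small is $x^Tz$. This certifies near-optimality for linear and convex quadratic objectives, and an example shows that it need not do so for other convex objectives.

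**Keywords** Linearly constrained convex optimization · Interior point methods · Full-Newton step · Iteration bound

**Mathematics Subject Classification (2010)** 90C25 · 90C51

## 1 Introduction

Let $f:\mathbf R^n\to\mathbf R$ be convex and smooth, $A\in\mathbf R^{m\times n}$ and $b\in\mathbf R^m$. The LCCO problem and its Wolfe dual are

$$(P)\quad \min f(x)\ \text{ s.t. } Ax=b,\ x\ge0,$$

$$(D)\quad \max\left[b^Ty+f(x)-x^T\nabla f(x)\right]\ \text{ s.t. } A^Ty+z=\nabla f(x),\ z\ge0.$$

For linear and convex quadratic $f$, primal-dual bounds of order $\sqrt n\log\frac n\epsilon$ go back to Kojima, Mizuno and Yoshise [4] and to Monteiro and Adler [9]. Achache and Goutali [2, Theorem 3.1] give such a bound for a full-Newton step algorithm for LCCO, with proximity threshold $1/\sqrt2$ and update parameter $\theta=\frac1{2\sqrt n}$. Their proof follows the scheme of Roos, Terlaky and Vial [11] and has seven lemmas. It estimates the product of the scaled directions in several norms, obtains positivity by continuity, proves quadratic convergence, and then estimates the effect of reducing the barrier parameter.

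Short analyses of related algorithms are given by Mehlhorn and Saxena [8] (including a variant due to Karrenbauer), by Lee and Vempala [6], and by Ma, Végh and Vladu [7, Section 4.2]. They keep $\|xz/\mu-e\|$ below a constant of at most $\frac12$, and use $\theta\le\frac1{6\sqrt n}$. They therefore cover neither the starting points nor the update parameter of [2].

Our proof rests on the fact that the proximity measure of [2] depends on only two numbers,

$$\sum_i \frac{x_iz_i}{\mu}\qquad\text{and}\qquad\sum_i\frac{\mu}{x_iz_i}.$$

After a full step from within the threshold, they are at most $n+\frac12$ and $n+1$. Reducing $\mu$ merely rescales them, and one identity then finishes the argument. The first bound is also the required estimate of $x^Tz$. The proof covers every $n\ge1$ and every $0<\theta\le1/\sqrt{2(n+1)}$, whereas the update lemma of [2] assumes $n\ge2$.

Several ingredients are borrowed, although every step is proved below.

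- Writing the product of the directions as a difference of two squares is standard [2, 3, 11].
- The sign argument for positivity is that of [8, Claim 5].
- The closest precedents for expanding the proximity measure into products and reciprocals are the sharpened quadratic convergence estimate in [11] and the work of Roos [10]. The latter treats the step and the update together, for an infeasible method in linear optimization, by means of a separate extremal lemma.
- To our recollection, the value $1/\sqrt{2(n+1)}$ already occurs for monotone complementarity problems in [1]. We claim no novelty for it.

The contribution is the simplification: bounding the two sums separately, by linear inequalities, already gives the whole theorem.

Section 2 recalls the algorithm and Section 3 proves the theorem. Section 4 gives an example that marks the limits of its conclusion, and Section 5 concludes.

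We write $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, square roots and inequalities of vectors are taken coordinatewise. Sums run over $i=1,\dots,n$.

## 2 The generic primal-dual algorithm for LCCO

The hypotheses are those of [2].

**Assumption 1** The rows of $A$ are linearly independent.

**Assumption 2** A point $(x^0,y^0,z^0)$ is given with $x^0,z^0>0$, $Ax^0=b$ and $A^Ty^0+z^0=\nabla f(x^0)$.

**Assumption 3** The function $f$ is convex and of class $C^2$, so that $\nabla^2f(x)$ is positive semidefinite.

### 2.1 The central path of LCCO

The central path consists of the solutions, for $\mu>0$, of

$$Ax=b,\qquad A^Ty+z=\nabla f(x),\qquad xz=\mu e,\qquad x,z>0.$$

It motivates the algorithm, but none of its properties is used below.

### 2.2 The Newton direction and proximity

At a point with $x,z>0$, the direction of [2] is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z=\nabla^2f(x)\Delta x,\qquad z\Delta x+x\Delta z=\mu e-xz. \tag{1}$$

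The first two equations give

$$\Delta x^T\Delta z=\Delta x^T\nabla^2f(x)\Delta x\ge0. \tag{2}$$

The square system (1) is nonsingular. Indeed, a solution of the homogeneous system satisfies both (2) and $\Delta z=-(z/x)\Delta x$. Hence $\Delta x=\Delta z=0$, and then $\Delta y=0$ by Assumption 1.

The proximity measure is $\delta(xz;\mu)=\frac12\big\|\sqrt{\mu e/(xz)}-\sqrt{xz/\mu}\big\|$. Equivalently,

$$4\delta(xz;\mu)^2=\sum_i\frac{(\mu-x_iz_i)^2}{\mu x_iz_i}=\sum_i\frac{x_iz_i}{\mu}+\sum_i\frac{\mu}{x_iz_i}-2n. \tag{3}$$

### 2.3 Algorithm

> **Input:** $\epsilon>0$; $\theta\in(0,1)$, by default $\frac1{2\sqrt n}$; the point $(x^0,y^0,z^0)$ and $\mu_0>0$ with $\delta(x^0z^0;\mu_0)\le\frac1{\sqrt2}$.
>
> Set $(x,y,z,\mu):=(x^0,y^0,z^0,\mu_0)$.
>
> **While** $n\mu\ge\epsilon$:
> 1. solve (1);
> 2. set $(x,y,z):=(x+\Delta x,\ y+\Delta y,\ z+\Delta z)$;
> 3. set $\mu:=(1-\theta)\mu$.

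We denote the state after $k$ iterations by $(x^k,y^k,z^k,\mu_k)$, so that $\mu_k=(1-\theta)^k\mu_0$. If $\epsilon>n\mu_0$, no iteration is performed.

## 3 Analysis of Algorithm 2.3

The following lemma describes one complete iteration.

**Lemma 3.1** *Let $x,z>0$, $\mu>0$, $\delta(xz;\mu)\le\frac1{\sqrt2}$ and $0<\theta\le\frac1{\sqrt{2(n+1)}}$. Suppose that*

$$z\Delta x+x\Delta z=\mu e-xz,\qquad \Delta x^T\Delta z\ge0.$$

*Then $x_+=x+\Delta x$ and $z_+=z+\Delta z$ satisfy*

$$x_+,z_+>0,\qquad x_+^Tz_+\le\left(n+\tfrac12\right)\mu,\qquad \delta\big(x_+z_+;(1-\theta)\mu\big)\le\tfrac1{\sqrt2}.$$

*Proof* Define the nonnegative vectors

$$p=\frac{(z\Delta x+x\Delta z)^2}{4\mu xz},\qquad q=\frac{(z\Delta x-x\Delta z)^2}{4\mu xz}.$$

Then $p-q=\Delta x\Delta z/\mu$, so the hypotheses and (3) give

$$w:=\frac{x_+z_+}{\mu}=e+p-q,\qquad \sum_iq_i\le\sum_ip_i=\delta(xz;\mu)^2\le\frac12.$$

In particular $w_i\ge1-q_i\ge\frac12$, so $(x_+)_i$ and $(z_+)_i$ have the same sign. Both are positive, because $zx_++xz_+=\mu e+xz>0$.

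Next, $w_i\le1+p_i$. Also $1/w_i\le1/(1-q_i)\le1+2q_i$, since $0\le q_i\le\frac12$. Summation yields

$$\sum_iw_i\le n+\frac12,\qquad\sum_i\frac1{w_i}\le n+1.$$

The first inequality is the bound on $x_+^Tz_+$. Inserting both into (3), we obtain

$$4\delta\big(x_+z_+;(1-\theta)\mu\big)^2\le\frac{n+\frac12}{1-\theta}+(1-\theta)(n+1)-2n=2+\frac{(n+1)\theta^2-\frac12}{1-\theta}\le2.\qquad\square$$

**Theorem 3.1** *Let Assumptions 1–3 hold, and let $\delta(x^0z^0;\mu_0)\le\frac1{\sqrt2}$, $0<\theta\le\frac1{\sqrt{2(n+1)}}$ and $0<\epsilon\le n\mu_0$. Then Algorithm 2.3 is well defined, and its iterates satisfy*

$$Ax^k=b,\qquad x^k,z^k>0,\qquad\delta(x^kz^k;\mu_k)\le\tfrac1{\sqrt2},\qquad (x^{k+1})^Tz^{k+1}\le\left(n+\tfrac12\right)\mu_k. \tag{4}$$

*It stops after $K\le1+\frac1\theta\log\frac{n\mu_0}{\epsilon}$ iterations, with $(x^K)^Tz^K<3\epsilon$. In particular, for every $n\ge1$, the values $\theta=\frac1{2\sqrt n}$ and $\mu_0=\frac12$ give*

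$$K\le1+2\sqrt n\log\frac n{2\epsilon}=O\left(\sqrt n\log\frac n\epsilon\right).$$

*Proof* By (1), (2) and Lemma 3.1, induction shows that every step is defined and that (4) holds. A step is taken from $x^k$ only if $\epsilon\le n\mu_k\le n\mu_0\exp(-k\theta)$, which bounds $K$. At termination, $n\mu_K<\epsilon$ and $\theta\le\frac12$ give

$$(x^K)^Tz^K\le\frac{n+\frac12}{1-\theta}\,\mu_K\le3n\mu_K<3\epsilon.$$

Finally, $\theta=\frac1{2\sqrt n}$ is admissible because $2(n+1)\le4n$. $\square$

This proves Theorem 3.1 of [2], together with the positivity and proximity statements that support it. The estimate in [2, Lemma 3.7] also follows from (4): if the iteration is continued, then $(x^{k+1})^Tz^{k+1}\le\epsilon$ for all $k\ge\frac1\theta\log\frac{(n+1/2)\mu_0}{\epsilon}$.

**Remark 3.1** Suppose that $f$ is linear or convex quadratic. Then $\nabla f(x_+)=\nabla f(x)+\nabla^2f(x)\Delta x$, so (1) also preserves the equation $A^Ty+z=\nabla f(x)$. For every $u$ feasible in $(P)$, convexity gives

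$$f(u)\ge f(x)+(A^Ty+z)^T(u-x)\ge f(x)-x^Tz.$$

Thus the output is primal-dual feasible and within $3\epsilon$ of the optimal value.

## 4 A numerical example

In [2], $x^Tz$ is called the duality gap and the algorithm is said to solve LCCO. That interpretation requires the equation $A^Ty+z=\nabla f(x)$, whose preservation is not checked there. The next example shows that the interpretation can fail under Assumptions 1–3, so Remark 3.1 cannot be extended to all convex $f$. Its iterates are computed exactly.

**Problem 1** Take $n=2$, $\theta=\frac1{2\sqrt2}$ and $\mu_0=\frac12$. Let $h\ge0$ be a smooth function with integral $1$ that vanishes outside $(1-\theta,1)$. Consider

$$\min\ f(x)=\frac{x_1}2+\int_{x_1}^\infty(s-x_1)h(s)\,ds\quad\text{s.t. } x_2=1,\ x\ge0.$$

The Hessian is $\operatorname{diag}(h(x_1),0)$, so $f$ is convex. Its slope in $x_1$ is $\frac12$ for $x_1\ge1$ and $-\frac12$ for $x_1\le1-\theta$. The point

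$$x^0=(1,1)^T,\qquad y^0=-\tfrac12,\qquad z^0=\left(\tfrac12,\tfrac12\right)^T$$

satisfies Assumption 2, and $\delta(x^0z^0;\mu_0)=0$.

Whenever $h(x_1)=0$ and $z_1=\frac12$, system (1) gives $\Delta z_1=0$ and $x_1+\Delta x_1=2\mu$. Since $h$ vanishes at every point $(1-\theta)^k$, $k\ge0$, induction yields $x_1^{k+1}=(1-\theta)^k$. For $k\ge1$, comparison with the feasible point $(1-\theta,1)^T$ gives

$$f(x^{k+1})-\min(P)\ \ge\ \frac{(1-\theta)-(1-\theta)^k}{2}.$$

The right side tends to $\frac{1-\theta}2>0.32$. Hence, as $\epsilon\to0$, the objective error of the output stays bounded away from zero, although $x^Tz\to0$.

For primal-dual and barrier methods that do guarantee near-optimality for nonquadratic objectives, under an additional scaled Lipschitz condition, see [5, 12].

## 5 Conclusion

The iteration bound of Achache and Goutali follows, under their assumptions and with their parameters, from two elementary sum estimates and one identity. The same lemma gives positivity, invariance of the neighborhood and the bound on $x^Tz$. The output is near-optimal when the objective is linear or convex quadratic, but it need not be for a general convex objective.

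## References

1. Achache, M.: Complexity analysis and numerical implementation of a short-step primal-dual algorithm for linear complementarity problems. Appl. Math. Comput. **216**, 1889–1895 (2010)
2. Achache, M., Goutali, M.: Complexity analysis and numerical implementation of a full-Newton step interior-point algorithm for LCCO. Numer. Algor. **70**, 393–405 (2015)
3. Darvay, Z.: New interior-point algorithms in linear programming. Adv. Model. Optim. **5**(1), 51–92 (2003)
4. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
5. Kortanek, K.O., Zhu, J.: A polynomial barrier algorithm for linearly constrained convex programming problems. Math. Oper. Res. **18**(1), 116–127 (1993)
6. Lee, Y.T., Vempala, S.S.: Tutorial on the robust interior point method. arXiv:2108.04734 (2021)
7. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
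8. Mehlhorn, K., Saxena, S.: A still simpler way of introducing the interior-point method for linear programming. arXiv:1510.03339 (2015)
9. Monteiro, R.D.C., Adler, I.: Interior path following primal-dual algorithms. Parts I and II. Math. Program. **44**, 27–66 (1989)
10. Roos, C.: An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization. SIAM J. Optim. **25**(1), 102–114 (2015)
11. Roos, C., Terlaky, T., Vial, J.-Ph.: Theory and Algorithms for Linear Optimization. An Interior Point Approach. Wiley, Chichester (1997)
12. Zhu, J.: A path following algorithm for a class of convex programming problems. Z. Oper. Res. **36**, 359–377 (1992)
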